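\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\SSA}{\mathrm{SSA}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}

\title{A Short Privacy Proof for ANOVA Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Researchers often need to compare groups of people using data that cannot be made public. Campbell, Bray, Ritz and Groce gave a differentially private algorithm for the usual tool, the one-way analysis of variance (ANOVA). Their privacy proof rests on two term-by-term calculations, which bound the sensitivities of the within-group and between-group sums of squares by $7$ and $9+5/n$. We replace the first calculation with a one-line comparison and the second with a reduction to the first. Both steps come from a single classical identity, and neither estimates how far any mean moves. The shorter argument proves the original theorem in full and lowers the bounds to $1$ and $2$, the best constants that hold for all database sizes.
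\end{abstract}

\begin{IEEEkeywords}
differential privacy, ANOVA, sensitivity, least squares
\end{IEEEkeywords}

\section{Introduction}

A statistic computed from personal records can reveal something about the people who supplied them. Differential privacy \cite{dmns} limits this risk, most often by adding noise in proportion to the statistic's \textit{sensitivity}, the largest change that one record can cause. A sensitivity bound therefore certifies that a release is safe and also determines how accurate it can be.

Campbell, Bray, Ritz and Groce \cite{cbrg} took this approach to the one-way analysis of variance (ANOVA). They add noise to the two sums of squares, SSE and SSA, that make up the $F$ statistic. Their main theorem \cite[Theorem 6]{cbrg} says that the resulting algorithm is $\epsilon$-differentially private. Nearly all of the work lies in showing that, for $n$ records, the two sums have sensitivities at most $7$ and $9+5/n$. This is done by estimating how far the means move, expanding the perturbed squares, and adding up separate contributions from the altered record, the group it leaves, the group it joins and (for SSA) all other groups. Swanberg et al.~\cite{swanberg} later quoted the algorithm with the constants $5-4/n$ and $7-9/n$, and used the same kind of accounting to analyze a more powerful test based on absolute values.

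In this paper we prove the theorem without that accounting. Since group means minimize squared error, we can bound SSE on the altered database by keeping the \textit{old} means, and then only one term changes. Since SSA is the difference of two values of SSE, it needs no calculation of its own. We obtain sensitivity bounds of $1$ and $2$, which cover both published choices of constants.

The ingredients are not ours. The identity we start from is the textbook partition of a sum of squares \cite{snedecor}. The idea that a minimized loss inherits the sensitivity bound of the loss at fixed parameters appears in Lei et al.~\cite[Lemma 3.1]{lei}, for least squares with an $\ell_1$ constraint on the coefficients (see also \cite{roy}). That is the closest earlier argument we know, and our Theorem~\ref{thm:sse} adapts it. Liu \cite{liu} computed sensitivities for the sample variance and the pooled variance, which are rescaled forms of SSE, so we claim no novelty for the constant $1$. Our contribution is to see that this one idea, used once with the group labels and once without them, gives the whole theorem. We have not found this proof, or the constant $2$ for SSA, in earlier work.

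\section{Background}

This section fixes our notation and records the one standard fact about differential privacy that we need. The setting is exactly that of \cite{cbrg}.

\subsection{Differential Privacy}

A database is a list of $n$ rows, one per person, and $n$ is public. Two databases are \textit{neighbors} if they differ in at most one row. The material in this subsection is due to Dwork et al.~\cite{dmns}.

\begin{definition}[Differential Privacy]
A randomized algorithm $M$ is $\epsilon$-differentially private when
\[
\Pr[M(D)\in S]\le e^{\epsilon}\Pr[M(D')\in S]
\]
holds for every pair of neighbors $D,D'$ and every measurable set $S$ of outputs.
\end{definition}

\begin{definition}[Sensitivity]
A real-valued function $f$ has sensitivity at most $s$ when $|f(D)-f(D')|\le s$ for every pair of neighbors $D,D'$.
\end{definition}

We write $\Lap(b)$ for the distribution with density $e^{-|x|/b}/(2b)$. The next statement combines the Laplace mechanism, composition and post-processing. We include the usual proof so that nothing below depends on a citation.

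\begin{theorem}[Laplace mechanism]\label{thm:lap}
Let $f_1,f_2$ have sensitivities at most $s_1,s_2$, and let $Z_1\sim\Lap(b_1)$ and $Z_2\sim\Lap(b_2)$ be independent. For any procedure $h$, possibly randomized, with no other access to the database,
\[
M(D)=h\bigl(f_1(D)+Z_1,\ f_2(D)+Z_2\bigr)
\]
is $(s_1/b_1+s_2/b_2)$-differentially private.
\end{theorem}

\begin{proof}
The noisy pair has density
\[
p_D(u)=\frac{1}{4b_1b_2}\prod_{j=1}^{2}e^{-|u_j-f_j(D)|/b_j}.
\]
For neighbors, the triangle inequality gives $p_D(u)\le e^{s_1/b_1+s_2/b_2}\,p_{D'}(u)$. Multiply by $\Pr[h(u)\in S]$ and integrate over $u$.
\end{proof}

\subsection{ANOVA Testing}

A one-way ANOVA asks whether a numerical response has the same mean in each of $k$ groups. Row $r$ of the database is a pair $(g_r,y_r)$, with a group label $g_r\in\{1,\dots,k\}$ and a response $y_r\in[0,1]$. The number $k$ is public, with $2\le k<n$. Group sizes are private and may be zero. A neighbor may change both the label and the response of a row.

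Let $n_i$ and $\overline{y}_i$ be the size and mean of group $i$, and let $\overline{y}$ be the mean of all $n$ responses. For an empty group we put $\overline{y}_i=0$, a choice that affects none of the sums below. The variation within groups and the variation between groups are measured by
\begin{align*}
\SSE(D)&=\sum_{r=1}^{n}(y_r-\overline{y}_{g_r})^2,\\
\SSA(D)&=\sum_{i=1}^{k}n_i(\overline{y}_i-\overline{y})^2.
\end{align*}
The test rejects equality of the means for large values of
\[
F(D)=\frac{\SSA(D)/(k-1)}{\SSE(D)/(n-k)}.
\]

\section{Our Proof}

Suppose we predict the response $c_i$ for everyone in group $i$, where $c\in[0,1]^k$. The total squared error is
\[
Q(D,c)=\sum_{r=1}^{n}(y_r-c_{g_r})^2.
\]
For a row in group $i$, write $y_r-c_i=(y_r-\overline{y}_i)+(\overline{y}_i-c_i)$ and square. The cross terms cancel, because the deviations $y_r-\overline{y}_i$ sum to zero over the group. This leaves
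\begin{equation}\label{eq:id}
Q(D,c)=\SSE(D)+\sum_{i=1}^{k}n_i(\overline{y}_i-c_i)^2.
\end{equation}
Each sensitivity bound now comes from one choice of $c$.

\begin{theorem}\label{thm:sse}
$\SSE$ has sensitivity at most $1$.
\end{theorem}

\begin{proof}
Let $D,D'$ be neighbors, and let $c\in[0,1]^k$ list the group means of $D$. Then
\[
\SSE(D')\le Q(D',c)\le Q(D,c)+1=\SSE(D)+1.
\]
The first inequality is \eqref{eq:id} applied to $D'$. The second holds because the two sums differ in at most one term, and every term lies in $[0,1]$. Exchanging $D$ and $D'$ gives the other direction.
\end{proof}

\begin{theorem}\label{thm:ssa}
$\SSA$ has sensitivity at most $2$.
\end{theorem}

\begin{proof}
Let $D_*$ be $D$ with every label set to $1$. For $c=(\overline{y},\dots,\overline{y})$, the left side of \eqref{eq:id} is $\sum_r(y_r-\overline{y})^2=\SSE(D_*)$, so
\begin{equation}\label{eq:diff}
\SSA(D)=\SSE(D_*)-\SSE(D).
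\end{equation}
If $D,D'$ are neighbors, then so are $D_*,D'_*$. By Theorem~\ref{thm:sse}, each of the two terms on the right changes by at most $1$.
\end{proof}

Algorithm~\ref{alg} is the algorithm of Campbell et al., written with its two constants as public parameters $s_A,s_E>0$. Their choice is $s_A=9+5/n$ and $s_E=7$. (In the probability-zero event that $\widehat{\SSE}=0$, we set $\widehat F=0$.)

\begin{algorithm}
\caption{The private ANOVA of \cite{cbrg}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a database $D$ and a privacy parameter $\epsilon>0$
\STATE Draw independent $Z_1\sim\Lap(2s_A/\epsilon)$, $Z_2\sim\Lap(2s_E/\epsilon)$
\STATE $\widehat{\SSA}\gets\SSA(D)+Z_1$
\STATE $\widehat{\SSE}\gets\SSE(D)+Z_2$
\STATE $\widehat F\gets\dfrac{\widehat{\SSA}/(k-1)}{\widehat{\SSE}/(n-k)}$
\STATE \textbf{Output:} $\widehat F,\ \widehat{\SSA},\ \widehat{\SSE}$
\end{algorithmic}
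\end{algorithm}

\noindent The main theorem follows from the sensitivity bounds just as it does in \cite{cbrg}.

\begin{theorem}\label{thm:main}
Whenever $s_A\ge2$ and $s_E\ge1$, and in particular when $s_A=9+5/n$ and $s_E=7$, Algorithm~\ref{alg} satisfies $\epsilon$-differential privacy.
\end{theorem}

\begin{proof}
The output is a function of $(\widehat{\SSA},\widehat{\SSE})$ and the public numbers $n$ and $k$. By Theorems~\ref{thm:lap}, \ref{thm:sse} and~\ref{thm:ssa}, it is differentially private with parameter
\begin{equation}\label{eq:loss}
\frac{\epsilon}{2}\left(\frac{2}{s_A}+\frac{1}{s_E}\right),
\end{equation}
which is at most $\epsilon$.
\end{proof}

The $p$-value in \cite{cbrg} is found by a simulation that uses only the algorithm's output and public parameters. That simulation can be made part of $h$ in Theorem~\ref{thm:lap}, so the same guarantee holds when the $p$-value is released too.

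\section{Results}

The proof is now complete, and we turn to what the smaller constants provide. Taking $s_A=2$ and $s_E=1$ keeps the guarantee $\epsilon$ while dividing the noise scale by $7$ for SSE and by more than $4.5$ for SSA. If we keep the original noise instead, \eqref{eq:loss} shows that the algorithm is private with parameter
\[
\left(\frac19+\frac1{14}\right)\epsilon=\frac{23}{126}\,\epsilon<\frac{\epsilon}{5}.
\]
A single example shows that the short argument gives nothing away on large databases.

\begin{theorem}\label{thm:sharp}
Fix $k\ge2$ and $\epsilon>0$. As $n\to\infty$, the sensitivities of $\SSE$ and $\SSA$ tend to $1$ and $2$. The smallest privacy parameter satisfied by Algorithm~\ref{alg} with $s_A=9+5/n$ and $s_E=7$ tends to $23\epsilon/126$.
\end{theorem}

\begin{proof}
We already have the upper bounds. For the lower bounds, put $m=\lceil\sqrt n\,\rceil$. Let $D$ have $n-m$ zeros in group $1$ and $m$ ones in group $2$. Form $D'$ by changing one response in group $2$ to zero.

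A list of $t$ zeros and ones, of which $a$ are ones, has squared deviations from its mean summing to $a-a^2/t$. Using this and \eqref{eq:diff}, we get
\begin{align*}
\delta_E&:=\SSE(D')-\SSE(D)=1-\frac1m,\\
\delta_A&:=\SSA(D)-\SSA(D')=2-\frac1m-\frac{2m-1}{n}.
\end{align*}
These are nonnegative, since $\delta_A=(2-1/m)(1-m/n)$, and they tend to $1$ and $2$.

Now consider the event that $\widehat{\SSA}\ge\SSA(D)$ and $\widehat{\SSE}\le\SSE(D)$. Throughout this quadrant, the densities of the noisy pair under $D$ and $D'$ have the constant ratio
\[
\exp\left(\frac{\epsilon}{2}\left(\frac{\delta_A}{s_A}+\frac{\delta_E}{s_E}\right)\right).
\]
The two probabilities of the event are positive and have this same ratio, which tends to $e^{23\epsilon/126}$.
\end{proof}

\section{Conclusion and Future Work}

The privacy of the ANOVA algorithm of Campbell et al.\ follows from evaluating one identity at two points. At the group means it bounds the sensitivity of SSE, and at the grand mean it expresses SSA in terms of SSE. Rows that switch groups, and groups that become empty, need no special treatment.

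We have run no experiments, and so we make no claim about statistical power. It would be worth repeating the comparison in \cite{swanberg} with the noise in the $F$ test reduced as Theorem~\ref{thm:main} allows. Other classical tests also compare the minimized errors of two nested models. The same argument should be useful for them whenever the best-fitting predictions are known to stay in a bounded range.

\end{document}
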